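# Ergodic Limits of Nonexpansive Semigroups, Involutes, and the Error of the Constant-Step Hybrid Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which points can be the ergodic limit of a given point $y$ under a one-parameter nonexpansive semigroup with a prescribed fixed point set $C$. For a smooth convex body in $\mathbb R^m$, the answer is given by involutes of geodesics of $\partial C$, provided that every line of sight from $y$ to $C$ is shorter than the injectivity radius of $\partial C$. In the plane, the answer is obtained for every convex body and every $y$. We then study the hybrid algorithm for variational inequalities with a constant step $\lambda$ in a Hilbert space. If the operator is differentiable and nonzero at the solution, and $C$ has interior and a positively curved $C^2$ boundary there, then the possible leading terms of the error, of order $\sqrt\lambda$, fill an explicit ellipsoid.

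## 1. Introduction

Throughout, $H$ is a real Hilbert space. A *nonexpansive semigroup* on $H$ is a family $S=\{T(\tau):\tau\ge0\}$ of self-mappings of $H$ such that

(i) $T(0)=I$ and $T(s+t)=T(s)T(t)$;

(ii) every $T(\tau)$ is 1-Lipschitzian;

(iii) every orbit $\tau\mapsto T(\tau)y$ is continuous.

Its common fixed point set $C=\operatorname{Fix}(S)$ is closed and convex, and we assume that it is nonempty. Baillon and Brezis [1] proved that the means
$$A_ty=\frac1t\int_0^tT(\tau)y\,d\tau \tag{1.1}$$
converge weakly to a point $Q_Sy\in C$, the *ergodic limit* of $y$.

Let $F:H\to H$ be $\kappa$-Lipschitzian and $\eta$-strongly monotone, and let $x^*\in C$ be the unique solution of
$$\langle Fx^*,c-x^*\rangle\ge0,\qquad \forall c\in C. \tag{1.2}$$
Yamada [2] solved problems of this type by the hybrid steepest-descent method, and Xu and Kim [3] weakened his conditions on the steps. Shimizu and Takahashi [4] used the means (1.1) in an anchored iteration. All these methods have vanishing steps. Yang, Yao, Liou, and Chen [5] considered
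$$y_n=x_n-\lambda_nFx_n,\qquad x_{n+1}=(1-\alpha_n)y_n+\alpha_nA_{t_n}y_n, \tag{1.3}$$
under conditions that allow $\lambda_n$ to be constant. They proved that both sequences converge strongly to $x^*$ exactly when $\lambda_nFx_n\to0$. For a constant step, this criterion fails unless $Fx^*=0$. Slavakis and Yamada [6] obtained convergence with constant steps, but for a modified method and affine constraints.

With a constant step, the outcome of (1.3) depends on $Q_S$ and not only on $C$. This raises the following question.

> If only $C$ is known, where can $Q_Sy$ lie? Consequently, which points can (1.3) return?

For the iterates of a single nonexpansive mapping, the possible ergodic limits are exactly the points $a\in C$ satisfying Fejér's inequality
$$\|a-c\|\le\|y-c\|,\qquad\forall c\in C. \tag{1.4}$$
Indeed, the Kirszbraun–Valentine theorem [7] gives a nonexpansive $R$ that fixes $C$ and sends $y$ to $a$, and one can iterate $P_CR$.

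For one-parameter semigroups the answer is different. If $C\subset\mathbb R^m$ is a smooth convex body and $y$ lies in an explicit range, then the norm in (1.4) must be replaced by the length of the shortest path *around* $C$. Equivalently, $a$ is the end of a taut string wrapped onto $\partial C$ (Theorem 3.1). The constant defining the range is optimal. For planar convex bodies we answer the question for all $y$, without smoothness (Theorem 3.2). We then describe the limits of (1.3) when $C$ has interior (Theorem 3.5). Under differentiability and curvature assumptions at $x^*$, we determine all possible leading terms of the error in any Hilbert space (Theorem 3.6).

The closest earlier work known to us is planar. Longinetti, Manselli, and Venturi [8] showed that involutes bound the extensions of steepest descent curves outside a plane convex body. Involutes play a similar role for self-approaching paths in polygons [9]. Here the orbits need not be steepest descent curves, Theorem 3.1 holds in every finite dimension, and each admissible limit is realized by a semigroup on the whole space with fixed point set exactly $C$. The rapid change of speed in Lemma 2.5 follows an idea used for gradient flows by Durand-Cartagena and Lemenant [10].

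## 2. Preliminaries

Let $C\subset H$ be nonempty, closed, and convex, with metric projection $P_C$ and normal cone $N_C$. Let $\mathcal S(C)$ be the class of nonexpansive semigroups on $H$ with fixed point set $C$, and put
$$E_C(y)=\{Q_Sy:S\in\mathcal S(C)\}.$$

When $\operatorname{int}C\neq\emptyset$, let $\Omega=H\setminus\operatorname{int}C$, and let $\rho(x,z)$ be the infimum of the lengths of paths from $x$ to $z$ in $\Omega$. Since $P_C$ maps $\Omega$ into $\partial C$, the restriction of $\rho$ to $\partial C$ is the geodesic distance. If $R$ is nonexpansive, fixes $C$ pointwise, and maps $\Omega$ into itself, then
$$\rho(Rx,z)\le\rho(x,z),\qquad x\in\Omega,\ z\in\partial C. \tag{2.1}$$
A point $z\in\partial C$ is *visible* from $x$ if $[x,z]\subset\Omega$. We write
$$\ell(y)=\sup\{\|y-z\|:z\text{ is visible from }y\}.$$

A *convex body* is a compact convex subset of $\mathbb R^m$ with nonempty interior. It is *smooth* if its boundary is of class $C^\infty$. In that case $\nu$ denotes the outer unit normal, and $z$ is visible from $x$ exactly when $\langle\nu(z),x-z\rangle\ge0$. Geodesics shorter than the injectivity radius $\operatorname{inj}(\partial C)>0$ are shortest paths.

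**Lemma 2.1** (see [11, Chapters II and III]).

(a) A maximal monotone operator $M$ with domain $H$ generates a nonexpansive semigroup with fixed point set $M^{-1}0$. Its orbits are the unique Lipschitzian solutions of $-u'\in Mu$ almost everywhere.

(b) A maximal monotone operator that is bounded on bounded sets has domain $H$.

(c) Maximal monotonicity is preserved by inversion and by adding a continuous monotone mapping defined on $H$.

(d) A monotone operator with bounded range has a maximal monotone extension with bounded range.

**Lemma 2.2** (see [5, Lemma 2.4]). For $0<\lambda<\eta/\kappa^2$, the mapping $I-\lambda F$ is a contraction with constant $\tau_\lambda=\sqrt{1-\lambda(2\eta-\lambda\kappa^2)}$.

The convergence assertion in the next lemma is classical; see [11, 12].

**Lemma 2.3.** Suppose that $C$ contains the closed ball $B(o,r)$, $r>0$, and let $S\in\mathcal S(C)$. The orbit of $y$ has length at most $2r^{-1}\|y-o\|\operatorname{dist}(y,C)$ and converges strongly to $Q_Sy$. Moreover, $Q_S$ is nonexpansive and $Q_S(\Omega)\subset\partial C$.

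*Proof.* Let $x'\ne x$ come after $x$ on the orbit. Taking $c=o+r(x-x')/\|x-x'\|$ in $\|x'-c\|\le\|x-c\|$ gives
$$2r\|x-x'\|\le\|x-o\|^2-\|x'-o\|^2.$$
Thus the orbit has finite length and converges, necessarily to $Q_Sy$. The length bound follows from $\|y-Q_Sy\|\le2\operatorname{dist}(y,C)$. As a pointwise limit of nonexpansive mappings, $Q_S$ is nonexpansive. Finally, an orbit stops on reaching $\partial C$, so it cannot leave the closed set $\Omega$. ∎

We shall construct semigroups in two ways.

**Lemma 2.4.** Let $G:H\to H$ be continuous and monotone, with $G0=0$. Let $M$ have the graph
$$\{(z+Gw,\,w):z\in C,\ w\in N_C(z)\}. \tag{2.2}$$
If $M$ is bounded on bounded sets, then it generates a member of $\mathcal S(C)$.

*Proof.* We have $M=(N_C^{-1}+G)^{-1}$ and $M^{-1}0=C$. Apply Lemma 2.1(a)–(c). ∎

**Lemma 2.5.** Let $C$ be a convex body, let $a\in C$, and let
$$\xi(s)=a+\int_0^s\omega(r)v(r)\,dr,\qquad0\le s\le L,$$
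where $\omega\ge0$ is bounded and measurable, $\|v\|=1$, and $v$ has bounded variation. Suppose that, for some $\vartheta>0$,
$$\langle v(s),\xi(s)-c\rangle\ge0,\qquad \langle v(s),\xi(s)-\xi(s')\rangle\ge\vartheta\|\xi(s)-\xi(s')\| \tag{2.3}$$
for all $c\in C$ and $0\le s'\le s\le L$. Then $a\in E_C(\xi(L))$.

*Proof.* Passing to arc length, we may assume that $\omega=1$. Let $V(s)$ be the variation of $v$ on $[0,s]$, and put $\beta(s)=e^{V(s)/\vartheta}\geq 1$. For $s'<s$ and $\Delta=\xi(s)-\xi(s')$, (2.3) gives
$$\langle v(s'),\Delta\rangle\le\Big(1+\frac{V(s)-V(s')}{\vartheta}\Big)\langle v(s),\Delta\rangle\le\frac{\beta(s)}{\beta(s')}\langle v(s),\Delta\rangle.$$
Hence the pairs $(\xi(s),\beta(s)v(s))$ form a monotone set.

We add further pairs to exclude unwanted fixed points. Let
$$W=\{w:\operatorname{dist}(w,C)\le\min\{1,\langle v(s),\xi(s)-w\rangle\}\text{ for all }s\}.$$
Then $C\subset W$. Choose $\delta>0$ with $\delta\|\xi(s)-w\|\le1$ for all $s$ and all $w\in W$. The pairs $(w,\delta(w-P_Cw))$, $w\in W$, form a monotone set, and
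$$\langle\beta(s)v(s)-\delta(w-P_Cw),\,\xi(s)-w\rangle\ge\operatorname{dist}(w,C)-\operatorname{dist}(w,C)=0.$$
By Lemma 2.1(b) and (d), the union of the two sets extends to a maximal monotone operator $M$ with domain $H$.

The convex set $C'=M^{-1}0$ contains $C$. By monotonicity, $\langle v(s),\xi(s)-w\rangle\ge0$ for $w\in C'$. Suppose that $C'\ne C$. A segment from $\operatorname{int}C$ to $C'\setminus C$ crosses $\partial C$ at a point $b\in\operatorname{int}C'$. Choose $0<r\le1$ with $B(b,2r)\subset C'$, and take $w\in B(b,r)\setminus C$. Since $B(w,r)\subset C'$,
$$\langle v(s),\xi(s)-w\rangle\ge r\ge\operatorname{dist}(w,C).$$
Thus $w\in W$, and $Mw$ contains a nonzero vector. This contradicts monotonicity, because every point near $w$ is a zero of $M$. Therefore $C'=C$.

Finally, define $s(t)$ by $t=\int_{s(t)}^Ldr/\beta(r)$ until it reaches $0$, and put $s(t)=0$ afterwards. Then $\xi(s(t))$ is the orbit of $\xi(L)$ under the semigroup generated by $M$, and it ends at $a$. ∎

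## 3. Main Results

We first determine the possible ergodic limits.

**Theorem 3.1.** Let $C\subset\mathbb R^m$, $m\ge2$, be a smooth convex body, and let $y\notin C$ satisfy
$$\ell(y)<\operatorname{inj}(\partial C). \tag{3.1}$$
Then $E_C(y)\subset\partial C$, and the following are equivalent for $a\in\partial C$:

(i) $a\in E_C(y)$;

(ii) $\rho(a,z)\le\rho(y,z)$ for every $z\in\partial C$;

(iii) there is a unit-speed geodesic $\gamma:[0,L]\to\partial C$, $L\ge0$, such that
$$\gamma(0)=a,\qquad\gamma(L)-L\gamma'(L)\in[P_Cy,y].$$

*Proof.* The inclusion and the implication (i)⇒(ii) follow from Lemma 2.3 and (2.1).

Put $p=P_Cy$. Suppose that $z$ is visible from $x=p+t\nu(p)\in[p,y]$. Then
$$t\langle\nu(z),\nu(p)\rangle\ge\langle\nu(z),z-p\rangle\ge0,$$
and the middle term vanishes only if $\nu(z)=\nu(p)$. In either case $\langle\nu(z),\nu(p)\rangle>0$, so $z$ is also visible from $y$. We have therefore shown that
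$$\langle\nu(z),\nu(p)\rangle>0,\qquad\|x-z\|\le\|y-z\|<\operatorname{inj}(\partial C). \tag{3.2}$$

*(ii)⇒(iii).* If $a=p$, take $L=0$. Otherwise, consider the continuous function
$$x\longmapsto\min_{z\in\partial C}\{\rho(x,z)-\rho(a,z)\}$$
on $[p,y]$. It is negative at $p$ and nonnegative at $y$, so it vanishes at some $x\ne p$. Let $z'$ attain the minimum there.

A shortest path in $\Omega$ from $x$ to $z'$ is straight until it first meets $C$, at a visible point $z$. Hence
$$\|x-z\|+\rho(z,z')=\rho(a,z')\le\rho(a,z)+\rho(z,z').$$
Since also $\rho(a,z)\le\rho(x,z)$, we get $\rho(a,z)=\|x-z\|=:L>0$. Let $\gamma$ be a shortest geodesic from $a$ to $z$. By (3.2), its extension to $[0,L+\varepsilon]$ is still shortest for small $\varepsilon>0$.

Join $x$ to $z+\varepsilon\gamma'(L)$ by a segment, and continue along
$$r\longmapsto\gamma(L+r)+(\varepsilon-r)\gamma'(L+r),\qquad0\le r\le\varepsilon.$$
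The segment lies in the closed outer half-space at $z$. Each point of the second piece lies in a tangent hyperplane, and this piece has length $O(\varepsilon^2)$. The whole path is therefore in $\Omega$, and
$$L+\varepsilon=\rho(a,\gamma(L+\varepsilon))\le\rho(x,\gamma(L+\varepsilon))\le L+\varepsilon\Big\langle\frac{z-x}{L},\gamma'(L)\Big\rangle+O(\varepsilon^2).$$
The two unit vectors in the inner product must coincide. Thus $x=\gamma(L)-L\gamma'(L)$.

*(iii)⇒(i).* Put $z=\gamma(L)$ and $x=z-L\gamma'(L)$. By (3.2), $\gamma$ is a shortest path. Write $v(s)=\nu(\gamma(s))$, so that $\gamma''=-kv$ with $k\ge0$. The involute $\xi(s)=\gamma(s)-s\gamma'(s)$ joins $a$ to $x$ in $\Omega$ and satisfies
$$\xi'(s)=sk(s)v(s),\qquad\langle v(s),\xi(s)-c\rangle=\langle v(s),\gamma(s)-c\rangle\ge0\quad(c\in C). \tag{3.3}$$
We shall apply Lemma 2.5 to this involute followed by the segment $[x,y]$.

First, we claim that $s\mapsto\rho(\xi(s),z')$ is nondecreasing for each $z'\in\partial C$. Let $R_s$ be the projection onto the supporting half-space of $C$ at $\gamma(s)$. By (3.3), for small $\varepsilon>0$ the point $R_s\xi(s+\varepsilon)$ lies in the tangent hyperplane at $\gamma(s)$, within $O(\varepsilon^2)$ of $\xi(s)$, uniformly in $s$. Hence (2.1) gives
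$$\rho(\xi(s),z')\le\rho(\xi(s+\varepsilon),z')+O(\varepsilon^2).$$
Summing over fine partitions proves the claim.

Next, suppose that $s'<s$ and $\langle v(s),\xi(s)-\xi(s')\rangle\le0$. Then $\gamma(s)$ is visible from $\xi(s')$, and the claim yields
$$s=\rho(a,\gamma(s))\le\|\xi(s')-\gamma(s)\|\le s'+\|\gamma(s')-\gamma(s)\|.$$
Thus $\gamma$ is straight on $[s',s]$. The normal is constant along any segment in $\partial C$, so we obtain the alternative
$$\langle v(s),\xi(s)-\xi(s')\rangle>0,\quad\text{or}\quad\xi\text{ and }v\text{ are constant on }[s',s]. \tag{3.4}$$

Let $\Sigma$ consist of the pairs $(s,u)$ in which $u$ is either $v(s)$ or the unit direction of a nonzero chord $\xi(s)-\xi(s')$, $s'<s$. This set is compact. Indeed, suppose that $(s_j',s_j)\to(s',s)$ and that the limiting chord is zero. By (3.4), $v$ is constant on $[s',s]$, and (3.3) shows that the chord directions tend to $v(s)$.

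By (3.4), $\langle v(s),u\rangle>0$ on $\Sigma$. We also have $\langle\nu(p),u\rangle>0$ whenever $(L,u)\in\Sigma$. For $u=v(L)$, this is (3.2). For a chord, it follows from $\|\xi(s')-p\|\le\|x-p\|$, which is a consequence of (3.3). By compactness, both inner products are bounded below by some $\vartheta\in(0,1]$.

Now extend $\xi$ along $[x,y]$, with $v=\nu(p)$ on the added segment. A chord ending on this segment is a nonnegative multiple of $\nu(p)$, plus possibly a chord of the involute ending at $x$. Hence (2.3) holds on the whole curve, and Lemma 2.5 gives $a\in E_C(y)$. ∎

If $C$ is also strictly convex, then $\ell(y)\to0$ as $\operatorname{dist}(y,C)\to0$, so (3.1) holds for all $y$ near $C$. In the plane, neither closeness nor smoothness is needed.

**Theorem 3.2.** Let $C\subset\mathbb R^2$ be a convex body and let $y\notin C$. Let $\gamma:\mathbb R\to\partial C$ be the periodic counterclockwise parametrization by arc length. Let $[s_-,s_+]$ parametrize the arc visible from $y$, and put $\ell_\pm=\|y-\gamma(s_\pm)\|$. Then
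$$E_C(y)=\gamma\big([\,s_+-\ell_+,\ s_-+\ell_-\,]\big). \tag{3.5}$$

*Proof.* Let $S\in\mathcal S(C)$. By Lemma 2.3, and since $\gamma$ is a covering map, there is a unique continuous function $\phi$ on $[s_-,s_+]\times[0,1]$ with
$$Q_S\big((1-r)\gamma(s)+ry\big)=\gamma(\phi(s,r)),\qquad\phi(s,0)=s.$$
The value $\sigma(S)=\phi(s,1)$ is independent of $s$, and $Q_Sy=\gamma(\sigma(S))$. Since $Q_S$ does not increase lengths, $|\sigma(S)-s_\pm|\le\ell_\pm$. This proves one inclusion.

For the other, identify $\mathbb R^2$ with $\mathbb C$. For $|\theta|\le\pi/2$, apply Lemma 2.4 with $Gw=e^{i\theta}w$. Its boundedness hypothesis holds because $C$ is bounded. We obtain semigroups $S_\theta\in\mathcal S(C)$, with ergodic limit maps $Q_\theta$.

Let $u_\theta$ be the orbit of a given point $x$. These orbits and their velocities are bounded uniformly in $\theta$. By (2.2) and monotonicity,
$$\frac{d}{dt}|u_\theta-u_{\theta'}|^2\le c_0|\theta-\theta'|$$
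for some constant $c_0$. Moreover, $|Q_{\theta'}x-Q_\theta x|\le|u_{\theta'}(t)-Q_\theta x|$ for every $t$. Letting $\theta'\to\theta$ and then $t\to\infty$ shows that $Q_\theta x$ is continuous in $\theta$. It is nonexpansive in $x$, hence jointly continuous. Therefore $\sigma(S_\theta)$ is continuous.

We now compute $\sigma(S_{\pi/2})$. There is an outer unit normal $\nu_0$ at $\gamma(s_-)$ with $y=\gamma(s_-)+i\ell_-\nu_0$. For almost every $s>s_-$, write $\gamma'(s)=ie^{i\psi(s)}\nu_0$, where $\psi\ge0$ is the nondecreasing turning angle. For $0\le r\le\ell_-$, put
$$u(t)=\gamma(s_-)+i\nu_0\int_{s_-}^{s_-+r}e^{i\min\{\psi(s),t\}}\,ds.$$
Let $b(t)$ be the length of the part of the integration interval on which $\psi>t$. Set $z=\gamma(s_-+r-b(t))$ and $w=b(t)e^{it}\nu_0$. Then, almost everywhere,
$$w\in N_C(z),\qquad u=z+iw,\qquad u'=-w.$$
Thus $u$ is an orbit of $S_{\pi/2}$. It starts at $\gamma(s_-)+ir\nu_0$ and ends at $\gamma(s_-+r)$. As this holds for every $r\in[0,\ell_-]$, we get $\sigma(S_{\pi/2})=s_-+\ell_-$.

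By reflection, $\sigma(S_{-\pi/2})=s_+-\ell_+$. The intermediate value theorem finishes the proof. ∎

**Example 3.3.** Let $C$ be the unit disc and $y=1+h$, $h>0$. Then $\ell=\ell(y)=\sqrt{2h+h^2}$, and
$$E_C(y)=\{e^{is}:|s|\le\ell-\arctan\ell\}.$$
As $h\to0$, the half-length of this arc is asymptotic to $\sqrt{8/9}\,h^{3/2}$. On the other hand, $e^{is}$ satisfies (1.4) exactly when $4(1+h)\sin^2(s/2)\le h^3+h^4/4$. This arc has half-length asymptotic to $h^{3/2}$. Thus (1.4) is not sufficient for semigroups, even at boundary points.

The disc also shows that the right side of (3.1), here equal to $\pi$, cannot be multiplied by any constant greater than one. If $\pi<\ell<4$, there is a visible point $z=e^{i\beta}$ with $0<\beta<\arctan\ell$ and $|y-z|=\pi$. The point $a=-z$ satisfies condition (ii) of Theorem 3.1, because
$$\rho(y,z')\ge\pi-\rho(z,z')=\rho(a,z'),\qquad z'\in\partial C.$$
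However, the triangle inequality gives $\ell-\arctan\ell<\pi-\beta$, so $a\notin E_C(y)$.

We now return to the variational inequality (1.2) in an arbitrary Hilbert space.

**Algorithm 3.4.** Fix $0<\lambda<\eta/\kappa^2$, $0<\alpha\le1$, and positive numbers $t_n\to\infty$. Starting from any $x_0\in H$, put
$$y_n=x_n-\lambda Fx_n,\qquad x_{n+1}=(1-\alpha)y_n+\alpha A_{t_n}y_n. \tag{3.6}$$
We write $\mu=\lambda/\alpha$.

**Theorem 3.5.** Suppose that $\operatorname{int}C\ne\emptyset$. For each $S\in\mathcal S(C)$, the sequence $\{x_n\}$ converges strongly to a point $x_\lambda(S)$, independent of $x_0$ and $\{t_n\}$, and
$$\|x_\lambda(S)-x^*\|\le\frac{\|Fx^*\|}{\sqrt{2\eta/\mu}-\alpha\kappa}. \tag{3.7}$$
A point $x$ equals $x_\lambda(S)$ for some $S\in\mathcal S(C)$ if and only if
$$x+(1-\alpha)\mu Fx\in E_C(x-\lambda Fx). \tag{3.8}$$

*Proof.* By Lemmas 2.2 and 2.3, the mapping $((1-\alpha)I+\alpha Q_S)(I-\lambda F)$ has a unique fixed point $x$. Put $y=x-\lambda Fx$. Then
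$$\|x_{n+1}-x\|\le\tau_\lambda\|x_n-x\|+\|A_{t_n}y-Q_Sy\|.$$
The last term tends to zero by Lemma 2.3, so $x_n\to x$. The fixed point equation says that
$$Q_Sy=a,\qquad\text{where }a=x+(1-\alpha)\mu Fx=y+\mu Fx. \tag{3.9}$$
This proves the characterization (3.8).

From $\|a-x^*\|\le\|y-x^*\|$ we get $\langle Fx,a-x^*\rangle\le\frac\mu2\|Fx\|^2$. Subtract (1.2) with $c=a$, and put $v=Fx-Fx^*$. This gives
$$\eta\|x-x^*\|^2\le\frac\mu2\|Fx\|^2-(1-\alpha)\mu\langle v,Fx\rangle\le\frac\mu2\|Fx^*+\alpha v\|^2.$$
Taking square roots and using $\|v\|\le\kappa\|x-x^*\|$ yields (3.7). ∎

Together with Theorems 3.1 and 3.2, this determines all possible limits for planar convex bodies, and for smooth strictly convex bodies when $\lambda$ is small.

The limiting shape of this set can be found in any Hilbert space. We make the following assumptions.

(H1) $\operatorname{int}C\ne\emptyset$, $g:=\|Fx^*\|>0$, and $F$ is Fréchet differentiable at $x^*$.

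(H2) $\partial C$ is a $C^2$ hypersurface near $x^*$, and its shape operator $K$ at $x^*$ satisfies $\langle Ku,u\rangle\ge k_0\|u\|^2$ on the tangent space $X$, for some $k_0>0$.

Here $K$ is the derivative of the outer unit normal, whose value at $x^*$ is $\nu^*=-Fx^*/g$. Define
$$D=P_XF'(x^*)|_X+gK,\qquad \mathcal E=\Big\{\zeta\in X:\ \|K^{-1/2}D\zeta\|^2\le\frac89\,g^3\Big\}. \tag{3.10}$$
The operator $D$ is coercive, hence invertible.

**Theorem 3.6.** Assume (H1) and (H2), and fix $\alpha\in(0,1]$.

(i) As $\lambda\to0$,
$$\sup_{S\in\mathcal S(C)}\operatorname{dist}\Big(\frac{x_\lambda(S)-x^*}{\sqrt{\lambda/\alpha}},\ \mathcal E\Big)\longrightarrow0.$$

(ii) For every $\zeta\in\mathcal E$ there is $S\in\mathcal S(C)$, independent of $\lambda$, such that
$$x_\lambda(S)=x^*+\sqrt{\lambda/\alpha}\;\zeta+o(\sqrt\lambda).$$

*Proof.* By the inverse function theorem, points near $x^*$ have $C^1$ normal coordinates
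$$x=\Pi(x)+h(x)\nu(x),$$
where $\Pi(x)\in\partial C$ and $\nu(x)$ is the outer unit normal at $\Pi(x)$. Outside $C$, we have $\Pi=P_C$ and $h=\operatorname{dist}(\cdot,C)$. Moreover, $\nabla h=\nu$, so $h$ is $C^2$, and
$$\nu'(x^*)=KP_X,\qquad\Pi'v=v-\langle v,\nu\rangle\nu-h\nu'v,\qquad\Pi'\nu=0. \tag{3.11}$$

*Step 1: the drift of an orbit.* We show that, for $e\in X$ with $\langle Ke,e\rangle=1$,
$$\langle e,Q_Sy-\Pi(y)\rangle\le\big(\sqrt{8/9}+o(1)\big)h(y)^{3/2} \tag{3.12}$$
as $y\to x^*$, $y\notin C$. All error terms in this step are uniform in $S$ and $e$.

Let $u$ be the orbit of $y$, parametrized by arc length. It stays within $\|y-x^*\|$ of $x^*$, and its length is $O(h(y))$ by Lemma 2.3. Its distance to each point of $C$ is nonincreasing. Hence, almost everywhere,
$$\langle u',c-u\rangle\ge0\quad(c\in C),\qquad (h\circ u)'=\langle u',\nu(u)\rangle\le0. \tag{3.13}$$
At such a point, write $h=h(u)>0$, $\nu=\nu(u)$, and
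$$\tilde e=e-\langle e,\nu\rangle\nu,\qquad q=\Pi(u)-\sqrt{2h}\,\tilde e.$$
Taylor's formula at $\Pi(u)$ gives $h(q)=(1+o(1))h$ and $\nu(q)=\nu+O(\sqrt h)$. Therefore
$$\Pi(q)-u=-\sqrt{2h}\,\tilde e-(2+o(1))h\nu+O(h^{3/2}),$$
where the term $o(1)$ is a scalar. Taking $c=\Pi(q)$ in (3.13) and using (3.11), we obtain
$$\langle e,(\Pi\circ u)'\rangle=\langle\tilde e,u'\rangle+O(h)\le-(1+o(1))\sqrt{2h}\,(h\circ u)'+O(h).$$
The last error term integrates to $O(h(y)^2)$. Since $\int_0^{h(y)}\sqrt{2r}\,dr=\sqrt{8/9}\,h(y)^{3/2}$, this proves (3.12).

*Step 2: the balance at the limit point.* Put $x=x_\lambda(S)$ and $\zeta_\lambda=(x-x^*)/\sqrt\mu$, and let $y,a$ be as in (3.9). The following estimates hold as $\lambda\to0$, uniformly in $S$.

By (3.7), $\zeta_\lambda$ is bounded. For small $\lambda$ we have $Fx\ne0$, so $Q_Sy\ne y$. Thus $y\notin C$ and $a\in\partial C$. From $h(a)=0$ and $a-x=O(\mu)$ it follows that $\zeta_\lambda-P_X\zeta_\lambda\to0$. Expanding at $a$ gives
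$$h(y)=-\mu\langle Fx,\nu(a)\rangle+O(\mu^2)=\mu(g+o(1)), \tag{3.14}$$
and consequently
$$a-\Pi(y)=\mu\big[Fx-\langle Fx,\nu(a)\rangle\nu(a)\big]+O(\mu^2).$$
The bracket is unchanged if $Fx$ is replaced by
$$Fx+g\nu(a)=\sqrt\mu\,\big[(F'(x^*)+gKP_X)\zeta_\lambda+o(1)\big].$$
Hence
$$Q_Sy-\Pi(y)=\mu^{3/2}\big(DP_X\zeta_\lambda+o(1)\big). \tag{3.15}$$
Combining (3.12), (3.14), and (3.15), and taking the supremum over $e$, we get
$$\|K^{-1/2}DP_X\zeta_\lambda\|\le\sqrt{8/9}\,g^{3/2}+o(1).$$
This proves (i).

*Step 3: realization.* Given $\zeta\in\mathcal E$, put
$$e=\tfrac32g^{-3/2}K^{-1}D\zeta,\qquad b=1-\tfrac12\langle Ke,e\rangle.$$
The definition of $\mathcal E$ says precisely that $b\ge0$. Let
$$Jw=\langle w,\nu^*\rangle e-\langle w,e\rangle\nu^*,\qquad Gw=Jw+(b\|w\|+\|w\|^2)w.$$
The mapping $G$ is monotone, being the sum of a skew operator and the gradient of a convex function. If $x=z+Gw$ with $w\in N_C(z)$, then $\langle w,x-x^*\rangle\ge\|w\|^4$, so
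$$\|w\|^3\le\|x-x^*\|. \tag{3.16}$$
Lemma 2.4 therefore gives a semigroup $S\in\mathcal S(C)$, generated by an operator $M$.

Let $x\notin C$ tend to $x^*$, and let $w\in Mx$. By (3.16), we have $w=r\nu(z)$ with $r>0$, $r\to0$, and $z\to x^*$. Furthermore,
$$x-z=rJ\nu(z)+(br^2+r^3)\nu(z),$$
where $J\nu(z)\perp\nu(z)$ and $J\nu(z)\to e$. Expanding at $z$ gives
$$h(x)=\big(b+\tfrac12\langle Ke,e\rangle+o(1)\big)r^2=(1+o(1))r^2,\qquad w=r\nu(x)-r^2(Ke+o(1)).$$
Thus, along an orbit $u$ starting near $x^*$, for almost every $t$ with $u(t)\notin C$,
$$\frac{d}{dt}h(u)=-(1+o(1))\sqrt{h(u)},\qquad\frac{d}{dt}\Pi(u)=h(u)(Ke+o(1)).$$
Integration yields
$$Q_Sy-\Pi(y)=\tfrac23h(y)^{3/2}(Ke+o(1))\qquad(y\to x^*,\ y\notin C).$$
By (3.14) and (3.15), $DP_X\zeta_\lambda\to\frac23g^{3/2}Ke=D\zeta$. Since $D$ is invertible, $\zeta_\lambda\to\zeta$. This proves (ii). ∎

**Remark 3.7.** Condition (ii) of Theorem 3.1 is necessary in every Hilbert space whenever $C$ has interior, by (2.1) and Lemma 2.3. In dimension three and higher, we have not determined $E_C(y)$ exactly for nonsmooth bodies or outside the range (3.1).
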